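# Few-Buyer Virtual Machine Trading in a Homogeneous Cloud Federation: A Sharp Size Threshold for Long Deadlines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated clouds trade virtual machines (VMs) so that jobs run where electricity is cheap. The double auction of Li, Wu, Li and Lau admits only one buying cloud per VM type in each time slot. How large a federation can such a market support, under any bidding and scheduling rule? We answer this for $F$ homogeneous clouds with known i.i.d. inputs, one type of divisible job, a market-clearing price, and at most $k$ buyers per slot. The deadline $d$ grows, and $k$ is at most polynomial in $d$. The threshold is $F^*=k(\lambda d/\sigma)^2$, where $\lambda$ is a cloud's arrival rate and $\sigma^2$ is the variance of its excess demand. Below $F^*$, the buyer limit costs an optimal online policy, to first order, as much as shortening the deadline by $(\sigma/\lambda)\sqrt{F/k}$ slots. Above $F^*$, each further cloud adds as many dropped or expensively served jobs as it would alone, and foresight does not move the threshold. For two-level and for smooth price distributions, we obtain the optimal online welfare loss below the threshold, including its leading constant.

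## I. Introduction

A cloud federation turns one provider's cheap servers into another's spare capacity. Li, Wu, Li and Lau [1] organize this exchange as a repeated double auction, in which bids are computed from queue backlogs and jobs have hard deadlines. For each VM type, their auction selects many sellers but a single buyer. They argue that it becomes efficient as the number $F$ of homogeneous clouds grows.

Their guarantee, however, has an additive gap of order at least $F^2/d$ for deadline $d$ (Sec. III-C). Three questions arise. (1) *Federation size*: how many clouds can one buyer per slot support? (2) *Welfare*: what does the restriction cost in a smaller federation? (3) *Information*: can knowledge of the future raise the size limit?

We study these questions for one type of divisible job and i.i.d. inputs that admit a clearing price, with $k$ buyers per slot. The results are asymptotic in $d$, with $F$ proportional to $F^*=k(\lambda d/\sigma)^2$. Our basic measure is the *shortfall*, the rate at which jobs are dropped or served above the clearing price. An isolated cloud has optimal shortfall about $D_0=\sigma^2/(2\lambda d)$. Our contributions are as follows.

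*First*, we prove that the optimal online shortfall of the whole federation is asymptotically
$$\frac{D_0}{1-\sqrt{F/F^*}}\quad\text{below }F^*,\qquad (F-F^*)D_0\quad\text{above }F^*.$$
The lower bounds assume nothing about bids or payments. Above $F^*$, even an offline policy has shortfall $\Omega(F/d)$.

*Second*, we derive the consequences for welfare. With one buyer and two-level prices, the optimal online loss jumps at the threshold from $\Theta(1/d)$ to $\Theta(d)$. With smooth prices it jumps from $\Theta(d^{-4})$ to $\Omega(1)$.

*Third*, we attain the below-threshold bounds with a budget-balanced posted-price algorithm. No cloud gains more than a $1/F$ share of the total loss by deviating. Unlike the algorithm of [1], ours needs the input distribution.

Sec. II reviews related work, Sec. III gives the model, and Sec. IV gives the algorithm. Sec. V states the results and Sec. VI concludes. Proofs are in the appendices.

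## II. Related Work

### A. Scheduling and Resource Pooling

Several ingredients come from the control of a single buffer. The overflow rate $\sigma^2/(2b)$ of a driftless buffer of size $b$ is classical [2]. Reset policies and their verification by test functions come from cash management and impulse control [3], [4]. The inverse-square tradeoff between cost and delay is due to Berry and Gallager [5]. Our tangent price rule solves a drift-control problem of the kind studied in [6].

For many queues, Tsitsiklis and Xu [7] limit the fraction of pooled capacity, and Gamarnik *et al.* [8] limit messages and memory. Two works are closest to ours. Mendelson and Kuang [9] track a queue within error $x$ at message rate $O(1/x^2)$. This is the same diffusive scaling, but their dispatcher routes every job freely. Carinci *et al.* [10] derive the hydrodynamic limit of random walks injected at the origin and removed at the right edge. Its stationary profiles are linear, and such profiles motivate our test functions.

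Our problem has a hard limit in every slot on the number of queues that receive help, and we optimize over all policies. Below the threshold, the shortfall is smaller by a factor of order $F$ than that of separate clouds, so a mean-field limit does not determine it. We know of no earlier result that gives its constant.

### B. Resource Trading Mechanisms

Trade reduction [11] and its multi-unit successor MUDA [12] approach efficiency in static markets with many winners on both sides. The scheme of [1] combines a single-buyer auction with Lyapunov optimization [13]. The barrier proved here is separate from the incentive barrier of Myerson and Satterthwaite [14], since it applies to cooperating clouds as well.

## III. System Model and Trading Framework

### A. Federation of Clouds

**Service demands:** Each of $F$ clouds owns $C$ VMs. In slot $t$, cloud $i$ receives $r_i(t)\in[0,R]$ jobs, where we take $R\ge C$. A job needs one VM for one slot. It must be served in one of the next $d$ slots or be dropped at penalty $\xi$. Quantities are divisible, as in the scheduling formulas of [1].

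**Operational costs:** A running VM at cloud $i$ costs $\beta_i(t)\ge0$. VMs without jobs stay off. The pairs $(r_i(t),\beta_i(t))$ are i.i.d. over clouds and slots, and $\lambda=\mathbb E r>0$.

**Clearing price:** We assume that some $p<\xi$ satisfies $C\Pr(\beta\le p)=\lambda$. If $\beta$ has a density, this holds whenever $\lambda<C\Pr(\beta<\xi)$. A VM is *cheap* if its cost is at most $p$, and *expensive* otherwise. Put
$$c_i(t)=C\,\mathbf 1\{\beta_i(t)\le p\},\qquad \Delta_i(t)=r_i(t)-c_i(t).$$
The excess demand $\Delta$ has mean zero and $|\Delta|\le R$. We assume that its variance $\sigma^2$ is positive.

### B. Inter-cloud Trading with $k$ Buyers

Under a *$k$-buyer policy*, at most $k$ clouds run jobs on other clouds' VMs in any slot. Any number may sell. An *online* policy uses the input distribution, the inputs up to the current slot, and independent randomness. An *offline* policy also knows the future. The scheme of [1] is online with $k=1$.

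Let $Q_i(t)$ be the backlog at the start of slot $t$. Let $U_i(t)$ count the cheap VMs of cloud $i$ not used for its own jobs, and $P_i(t)$ the cheap VMs it buys. Let $D_i(t)$ count its jobs that are dropped or served on expensive VMs. Then
$$Q_i(t+1)=Q_i(t)+\Delta_i(t)+U_i(t)-P_i(t)-D_i(t).\tag{1}$$
The shortfall is $D=\sum_iD_i$. The idle cheap capacity is $I=\sum_i(U_i-P_i)\ge0$.

A bar denotes an average over clouds. Brackets $\langle\cdot\rangle$ denote a long-run time average of expectations, along any sequence of horizons on which the averages in question converge. Backlogs are bounded by $Rd$, so $\langle I\rangle=\langle D\rangle$.

### C. Social Welfare

Customer revenue is fixed, so maximizing welfare means minimizing cost. The cost of a slot is $\sum_i\beta_ic_i+p(D-I)+\ell$, where
$$\ell=\sum_{\text{idle cheap VMs}}(p-\beta)+\sum_{\text{running expensive VMs}}(\beta-p)+(\xi-p)\cdot\text{drops}\ \ge0.\tag{2}$$
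The long-run cost is therefore $F\,\mathbb E[\beta c]+L$. We call $L=\langle\ell\rangle$ the *welfare loss*. It bounds the gap to the offline optimum from above. If no expensive VM runs, then $L\le\xi\langle D\rangle$.

Prices are *two-level* if $\beta\in\{p\}\cup[\xi,\infty)$. They are *smooth* if $\beta$ has a bounded density $f$ that is continuous and positive at $p$. In the smooth case put $\kappa=Cf(p)$.

For comparison, the gap stated in [1, Theorem 8] is at least $F(F^2C^2+\epsilon_s^2/2)/V$, where $V$ and $\epsilon_s$ are its control parameters. Its deadline guarantee requires $\epsilon_s\ge2V\xi/d$. The stated gap is thus $\Omega(F^2/d)$ for every $V$.

### D. Scaling

Define
$$F^*=k(\lambda d/\sigma)^2,\qquad w=\sigma\sqrt{F/k},\qquad D_0=\frac{\sigma^2}{2\lambda d},\qquad \eta=d^{0.9}.$$
Unless stated otherwise, we work in the following regime.

**(S)** The input distribution, $C$ and $\xi$ are fixed, $d\to\infty$, $1\le k\le d^{O(1)}$, and $F/F^*\to\rho\in(0,\infty)\setminus\{1\}$.

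Thus $F=\Theta(kd^2)$ and $w\sim\sqrt\rho\,\lambda d$. A quantity is *negligible* if it is $O(e^{-d^{c}})$ for some constant $c>0$.

## IV. Dynamic $k$-Buyer Trading Algorithm

Suppose $\rho<1$, and fix $\varepsilon>0$ with $(1+\varepsilon)\sqrt\rho<1$. Each cloud will buy rarely, about $W=(1+\varepsilon)w$ VMs at a time, and otherwise sell a little.

### A. Reference Backlogs

Group the slots into frames of $h=\lceil d^{1.7}\rceil$ slots, and put $s=d^{0.6}$. Let $G_i(n)$ be the sum of $\Delta_i(t)$ over frame $n$. Define
$$y_i(n+1)=s+u\,\mathbf 1\{0\le u\le W\},\qquad u=y_i(n)+G_i(n).\tag{3}$$
Cloud $i$ *resets* when $u>W$. The term $s$ keeps every cloud that does not reset a seller, with some margin. Errors of either sign can then be corrected by changing its sales, without making it a buyer.

A run of $\lceil W/s\rceil+1$ frames with $G_i\ge0$ forces a reset from any state. By Doeblin's condition, the chain has a stationary distribution. Let $m$ be its mean, and put
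$$a=m+\eta,\qquad b=m+\lambda d-W-2\eta,\qquad z_0=(a+b)/2.$$

### B. Server Provisioning

The algorithm uses VMs whose cost is at most $p+\theta(z)$, where $z$ measures the mean backlog. The *basic version* takes $\theta\equiv0$.

The *smooth version*, for smooth prices, takes
$$\theta(z)=A\tan(\omega(z-z_0)),\qquad \omega=\frac{\pi}{b-a-2\eta},\qquad A=\frac{(1+\varepsilon)\sigma^2\omega}{\kappa F}\tag{4}$$
on the interval around $z_0$ where the tangent has absolute value at most $d^{0.2}$. Outside it, $\theta$ is extended continuously by constants. In both versions $|\theta|=O(d^{-0.8}/F)$.

### C. The Dynamic Algorithm

**Algorithm 1.** Time is divided into epochs of $F^2d^4$ frames. At the start of an epoch, drop all waiting jobs and draw the $y_i(0)$ independently from the stationary distribution. Give cloud $i$ the virtual backlog $x_i=z_0+y_i(0)-\bar y(0)$. In each frame:

1. **Job dropping.** Let $z$ be the point of $[a,b]$ nearest to $\bar x$. Add $z-\bar x$ to every $x_i$. If this amount is negative, each cloud drops that many jobs, or all it has.
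2. **Winner determination.** Put $v_i=(y_i-\bar y)-(x_i-\bar x)$. Clouds with $v_i>0$ sell, and those with $v_i<0$ buy. Assign each buyer to one slot of the frame, at most $k$ per slot. Let $S_t$ be the sum of $|v_j|$ over the buyers of slot $t$, and let $S=\sum_tS_t$.
3. **Allocation.** In slot $t$, cloud $i$ has $c_i'(t)=C\,\mathbf 1\{\beta_i(t)\le p+\theta(z)\}$ usable VMs. Seller $i$ hands over the fraction $\alpha_i(t)=v_iS_t/(\lambda S)$ of them. The buyers of that slot share these in proportion to $|v_j|$.
4. **Job scheduling.** In each slot, every cloud serves its jobs in FIFO order on the VMs it holds, and drops any expiring job. It adds $r_i-c_i'$ and its net handover to $x_i$.

If there are more than $kh$ buyers, or some $\alpha_i(t)>1$, trading is *cancelled* for the frame. Each traded VM that runs a job is paid for at price $p$.

The algorithm is a feasible online $k$-buyer policy by construction.

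## V. Performance Analysis

### A. Backlog Bounds

**Lemma 1 (Tracking).** *Under (S) with $\rho<1$, in either version of Algorithm 1, the probability that an epoch contains a cancelled frame or an expiring job is negligible.*

The proof, in Appendix A, shows that the backlogs follow the independent chains (3) up to a common shift.

For the lower bounds, put $B=\lambda d+\eta$ and $q_i=\min\{Q_i,B\}$.

**Lemma 2 (Confinement).** *Under (S) with $\rho<1$, consider any online $k$-buyer policy. Let*
$$J=[\,w/3-2\eta,\ B-2w/3+2\eta\,],\qquad \chi=\langle\mathbf 1\{\bar q\notin J\}\rangle.$$
*Then $\chi=O(d^{1.2}\langle D\rangle/F)$, up to a negligible term.*

With few buyers, the backlogs cannot be kept equal. A policy with small shortfall must give up $w/3$ of each buffer at the empty end and $2w/3$ at the full end. Details are in Appendix B.

### B. The Size Threshold

**Theorem 1 (Optimal Shortfall).** *Under (S), the infimum of $\langle D\rangle$ over online $k$-buyer policies is*
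$$(1+o(1))\frac{D_0}{1-\sqrt\rho}\quad\text{if }\rho<1,\qquad (1+o(1))(F-F^*)D_0\quad\text{if }\rho>1.$$
*The online infimum is $(1+o(1))FD_0$ without trading, and $(1+o(1))D_0$ with unlimited buyers.*

Below the threshold, the buyer limit therefore replaces $d$ by $d-w/\lambda$. Above it, the federation obtains only a fraction $F^*/F$ of the possible reduction in shortfall. The proof is in Appendix C.

**Theorem 2 (Offline Policies).** *Under (S) with $\rho>1$, every offline $k$-buyer policy has $\langle D\rangle=\Omega(F/d)$.*

Appendix D proves this by counting the surges of demand that exceed a cloud's buffer.

### C. Social Welfare and Individual Profit

**Theorem 3 (Optimal Welfare Loss).** *Assume (S).*

*(a) For two-level prices, Theorems 1 and 2 hold with $L/(\xi-p)$ in place of $\langle D\rangle$.*

*(b) For smooth prices and $\rho<1$, the infimum of $L$ over online $k$-buyer policies is*
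$$(1+o(1))\,\frac{\pi^2\sigma^4}{2\kappa F\lambda^2d^2\,(1-\sqrt\rho)^2}.$$
*With unlimited buyers, the factor $(1-\sqrt\rho)^2$ is absent.*

*(c) For smooth prices and $\rho>1$, every $k$-buyer policy, even offline, has $L=\Omega(F/d^2)$.*

The proof is in Appendix E. Unlimited buyers achieve $L=O(1/d)$, so the bounds for $\rho>1$ are also gaps to the unrestricted offline optimum.

For example, let $r\equiv1$, $C=2$ and $k=1$, and let $\beta$ be $0$ or $\xi$ with equal probability. Then $F^*=d^2$. At $F=d^2/4$, having a single buyer asymptotically doubles the loss. At $F=2d^2$, it forfeits half the benefit of federating.

Appendix C also shows that, for all $F$, $d$ and $k$, every online policy satisfies
$$\langle D\rangle\ge\frac{F\sigma^2-kR^2(d+2)^2}{2R(d+2)}.\tag{5}$$
Fix $d$ and $k$, and let $F\to\infty$. Then $L=\Omega(F)$ in both price models, by (2) and (12). With unlimited buyers, serving each slot's arrivals on the next slot's cheap VMs and dropping the rest gives $L=O(\sqrt F)$. Hence, at a fixed deadline, no online single-buyer auction has a vanishing per-cloud gap to the optimum. This is consistent with the formal bound of [1], whose gap grows faster still.

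**Theorem 4 (Individual Profit).** *Under (S) with $\rho<1$, run Algorithm 1 with the clouds labelled in uniformly random order, and let $L$ be its loss. Payments balance in every slot. No cloud can raise its expected long-run profit by more than $L/F$ by misreporting, refusing trades or leaving, even if it knows the future.*

This is an approximate equilibrium property, and we do not claim exact truthfulness. The proof, a standard duality argument, is in Appendix F.

## VI. Conclusion

For homogeneous i.i.d. clouds with long deadlines, $k$ buyers per slot can pool a federation of up to $k(\lambda d/\sigma)^2$ clouds. Below that size, the welfare guarantee of [1] can be improved to the losses in Theorem 3. Beyond it, the shortfall is of the same order as without trading. The case $\rho=1$, the constant in Theorem 3(c), and heterogeneous clouds remain open.

## Appendix A: Proof to Lemma 1

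Throughout the appendices, $d$ is large and implied constants may depend on $\varepsilon$. We use Hoeffding's inequality: a sum of independent variables with ranges of lengths $l_j$ deviates from its mean by at least $u$ with probability at most $2\exp(-2u^2/\sum_j l_j^2)$.

**Number of resets.** The chains $y_i$ are independent and stationary. Let $\nu$ be the reset probability. By (3),
$$y_i(n+1)^2\le u^2-W^2\mathbf 1\{u>W\}+2sW+s^2.$$
Also $\mathbb Eu^2=\mathbb Ey_i(n)^2+h\sigma^2$. Hence $W^2\nu\le h\sigma^2+2sW+s^2$. Since $sW=o(h)$, we get $F\nu\le(1+o(1))kh/(1+\varepsilon)^2$.

**Good events.** An epoch has polynomial length. The following therefore hold throughout it, except with negligible probability.

1. At most $kh$ clouds reset in each frame. This follows from the Chernoff bound.
2. Partial sums of each $\Delta_i$ within a frame are at most $d^{0.86}$ in absolute value. Also $|\bar y-m|\le d^{0.1}$ and $|\bar G|\le d^{0.1}$. These follow from Hoeffding's inequality and $F=\Omega(d^2)$.
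3. Any $d$ consecutive slots bring at least $\lambda d-\eta$ jobs to each cloud, again by Hoeffding's inequality.
4. In each frame, $\sum_t|c_i-c_i'|\le d^{0.1}$. Given the past, this sum is $C$ times a binomial variable of mean $O(h|\theta|)=o(1)$.
5. In each uncancelled frame with all $|v_i|\le2W$, the net handover of cloud $i$ is within $d^{0.55}$ of $v_i$.

For event 5, condition on the start of the frame. The sellers' $v_i$ sum to $S$. Thus a cloud's traded volume is a weighted sum of independent variables $c_j'(t)$, with weights in $[0,1]$ that total $|v_i|/\lambda=O(d)$. Its mean is $|v_i|+o(1)$, and Hoeffding's inequality applies.

**Induction over frames.** Let $x_i(n)$ be the virtual backlog before Step 1 of frame $n$. Define the error $e_i(n)$ by
$$x_i(n+1)=z(n)+y_i(n)-\bar y(n)+G_i(n)+e_i(n).$$
Then $e_i$ equals $\sum_t(c_i-c_i')$, plus the net handover, minus $v_i$. In frame $0$ all $v_i$ vanish, so $|e_i(0)|\le d^{0.1}$.

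Suppose $|e_i(n)|\le2d^{0.55}$ for all $i$. Substitution gives
$$v_i(n+1)=[y_i(n+1)-y_i(n)-G_i(n)]-[e_i(n)-\bar e(n)]+[\bar y(n)-\bar y(n+1)+\bar G(n)].$$
The last two brackets are $O(d^{0.55})=o(s)$. By (3),
$$v_i\in[-W-2d^{0.86},\,0)\ \text{ after a reset},\qquad v_i\in[s/2,\,2d^{0.86}]\ \text{ otherwise}.$$
So the buyers are exactly the clouds that reset, and there are at most $kh=o(F)$ of them. Consequently $S\ge Fs/4$ and $S_t\le2kW$, which gives $\alpha_i(t)=O(d^{-0.74})$. The frame is not cancelled, and events 4 and 5 give $|e_i(n+1)|\le2d^{0.55}$.

**Deadlines.** After Step 1, $x_i=z+y_i-\bar y-v_i$. A buyer has $y_i=s$, and every cloud has $y_i\in[s,W+s]$. Each cloud trades in only one direction during a frame. Therefore, throughout the frame,
$$z-m-O(d^{0.86})\le x_i\le z-m+W+O(d^{0.86}).$$
Since $z\in[a,b]$, we have $R\le x_i\le\lambda d-\eta$.

We claim that $Q_i\le x_i$. This holds at the start of the epoch, and Step 1 preserves it. If the cloud holds $\mu$ VMs in a slot, its next backlog before any expiry is $(Q_i-\mu)^++r_i$. Its next virtual backlog is $x_i-\mu+r_i$, which is at least $R\ge r_i$. The claim follows.

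By event 3, the backlog never exceeds the arrivals of the last $d$ slots. Under FIFO, no job expires. ∎

## Appendix B: Proof to Lemma 2

**Truncation.** Under any policy, $Q_i(t)$ is at most the arrivals of the previous $d$ slots. Hence $\mathbb E(Q_i(t)-B)^+$ is negligible. Add $(Q_i(t)-B)^+$ to $U_i(t)$, and add $(Q_i(t+1)-B)^+$ to $D_i(t)$. Then $q_i\in[0,B]$ obeys (1), and the expectations of $D$ and $I$ change negligibly. We use these modified variables in all lower bounds under (S).

**Two drift inequalities.** Let $\varphi$ be nondecreasing and $\Lambda$-Lipschitz on $[-R,B+R]$, with total increase $\operatorname{osc}\varphi$. A cloud that does not buy has $q_i(t+1)\ge q_i(t)+\Delta_i(t)-D_i(t)$. Hence
$$\sum_i\varphi(q_i(t+1))\ge\sum_i\varphi(q_i(t)+\Delta_i(t))-k\operatorname{osc}\varphi-\Lambda D(t).\tag{6}$$
Write $\mathbb E_t$ for expectation given the history before slot $t$. Suppose $\varphi'$ is Lipschitz and $\varphi''\ge\gamma$ almost everywhere within distance $R$ of $q_i(t)$. For an online policy, Taylor's formula gives
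$$\mathbb E_t\,\varphi(q_i(t)+\Delta_i(t))-\varphi(q_i(t))\ge\gamma\sigma^2/2.\tag{7}$$

**Test functions.** Take
$$\varphi_1(q)=\frac1{\sigma^2}\int_0^{q+R}u\,(w-u)^+\,du,\qquad \varphi_2(q)=\frac{((q-B+w)^+)^3}{3\sigma^2}.$$
Their second derivatives satisfy
$$\sigma^2\varphi_1''(q)\ge w-2(q+R),\qquad \sigma^2\varphi_2''(q)\ge2(q-B+w).$$
Since $k=F\sigma^2/w^2$ and $w\ge R$,
$$k\operatorname{osc}\varphi_1\le Fw/6,\qquad k\operatorname{osc}\varphi_2\le F(w/3+3R).$$
Both functions have total increase at most $K=3w^3/\sigma^2$ and Lipschitz constant at most $\Lambda=4w^2/\sigma^2$. Put $\Phi_j(t)=\sum_i\varphi_j(q_i(t))$. By (6) and (7),
$$\begin{aligned}\mathbb E_t[\Phi_1(t+1)-\Phi_1(t)+\Lambda D(t)]&\ge F\,(w/3-2R-\bar q(t)),\\ \mathbb E_t[\Phi_2(t+1)-\Phi_2(t)+\Lambda D(t)]&\ge F\,(\bar q(t)-B+2w/3-4R).\end{aligned}\tag{8}$$

**Cost of leaving $J$.** Put $T=\lceil2K/\eta\rceil=\Theta(d^{2.1})$, so that $T\ge\Lambda$. Let
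$$M_t=\mathbb E_t\sum_{\tau=t}^{t+T-1}(I(\tau)+D(\tau)).$$
If $\bar q(t)\notin J$, one right-hand side in (8) is at least $F\eta$. In each slot, $F\bar q$ changes by a martingale difference plus $I-D$. The $\mathbb E_t$-expectation of that right-hand side thus stays at least $F\eta-M_t$ for $T$ slots. Summing (8) over those slots gives
$$FK+\Lambda M_t\ge T(F\eta-M_t),$$
so $M_t\ge F\eta/4$. Averaging over $t$ yields $\chi F\eta/4\le2T\langle D\rangle$. ∎

## Appendix C: Proof to Theorem 1

**Lower bound for $\rho>1$.** Apply (6) and (7) to $\varphi(q)=(q+R)^2$, and average over time:
$$F\sigma^2\le k(B+2R)^2+2(B+2R)\langle D\rangle.$$
This is the claimed bound. Setting $k=0$ gives the bound without trading. Using $B=Rd$, which needs no truncation, gives (5).

**Lower bound for $\rho<1$.** Let $\vartheta$ be a bounded, nondecreasing Lipschitz function. Put $\hat\vartheta(t)=\vartheta(\bar q(t)+\bar\Delta(t))$. Let $\gamma(t)$ be the essential infimum of $\vartheta'$ within distance $R$ of $\bar q(t)$.

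Consider the convex potential $F\int_0^{\bar q}\vartheta$. The increment $\bar\Delta$ has mean zero, variance $\sigma^2/F$ and absolute value at most $R$. It raises the potential by at least $\gamma\sigma^2/2$ in conditional expectation. By convexity, the remaining increment $(I-D)/F$ changes the potential by at least $\hat\vartheta(I-D)$. The potential is bounded, so
$$\langle\hat\vartheta\,(D-I)\rangle\ge\tfrac12\sigma^2\langle\gamma\rangle.\tag{9}$$

Let $J^+$ be $J$ extended by $R$ at both ends. Its length is $H\sim\lambda d(1-\sqrt\rho)$. Let $\vartheta$ rise linearly from $0$ to $1$ across $J^+$ and be constant on either side. Then (9) gives
$$\langle D\rangle\ge(1-\chi)\,\sigma^2/(2H).$$
Either $\langle D\rangle\ge\sigma^2/H$, or Lemma 2 gives $\chi=o(1)$. The bound follows in both cases. With unlimited buyers, use $J=[0,B]$, for which $\chi=0$.

**Upper bound for $\rho<1$.** In the basic version of Algorithm 1, $\bar x(n+1)=z(n)+\bar G(n)$. Projection onto $[a,b]$ gives
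$$(z(n+1)-a)^2\le(z(n)+\bar G(n)-a)^2-2(b-a)\,(\bar x(n+1)-b)^+.\tag{10}$$
Here $\bar G(n)$ is independent of $z(n)$, with mean zero and variance $h\sigma^2/F$. Step 1 drops at most $F(\bar x-b)^+$ jobs. Summing (10), its expected drops over an epoch are at most $\sigma^2/(2(b-a))$ per slot, plus $O(Fd)$ in total.

Restarting an epoch drops at most $FRd$ jobs, and expiries are negligible by Lemma 1. Thus
$$\langle D\rangle\le(1+o(1))\,\frac{D_0}{1-(1+\varepsilon)\sqrt\rho}.$$
Now let $\varepsilon\downarrow0$. With unlimited buyers, replace $k$ by an arbitrarily large constant multiple of $k$.

**Upper bound without trading.** Each cloud serves FIFO on its own cheap VMs. In every slot it projects its virtual backlog onto $[R,\lambda d-\eta]$ and drops the overflow. As in Appendix A, its real backlog is at most the virtual one, and expiries are negligible. Inequality (10), with one cloud and one slot per frame, bounds its shortfall by $(1+o(1))D_0$.

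**Upper bound for $\rho>1$.** For a fixed $\delta\in(0,1)$, let $\lfloor(1-\delta)F^*\rfloor$ clouds run Algorithm 1. Their total shortfall is $O(1/d)$. The others operate alone. Letting $\delta\downarrow0$ gives $(1+o(1))(F-F^*)D_0$. ∎

## Appendix D: Proof to Theorem 2

Choose $\varepsilon>0$ with $(1+\varepsilon)^2<\rho$, and put $B'=(1+\varepsilon)B$. For each cloud, run the walk $Y\mapsto(Y+\Delta_i)^+$ from $0$ until it exceeds $B'$, and then restart it. This cuts time into i.i.d. cycles that depend only on the inputs.

For $u\ge-R$ we have $(u^+)^2+Ru^+\ge u^2+Ru$. Hence $Y^2+RY-\sigma^2t$ is a submartingale within a cycle. Since $Y\le B'+R$, optional stopping bounds the mean cycle length by $(B'+2R)^2/\sigma^2$.

Each cycle contains an interval on which $\sum_t\Delta_i(t)>B'$. Since $q_i\in[0,B]$ obeys (1), the cloud either buys during the cycle or has shortfall at least $\varepsilon B$ in it. This holds on every sample path. There are at most $k$ buyers per slot, so the elementary renewal theorem gives
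$$\langle D\rangle\ge\varepsilon B\left(\frac{F\sigma^2}{(B'+2R)^2}-k\right)=\Omega(kd)=\Omega(F/d).\qquad∎$$

## Appendix E: Proof to Theorem 3

**Part (a).** By (2), $\ell\ge(\xi-p)D$, with equality if no expensive VM runs. The policies of Appendix C run none.

**Part (c).** Put $\psi(u,\beta)=C|\beta-p-u|$ if $\beta$ lies between $p$ and $p+u$, and $\psi=0$ otherwise. Then $\mathbb E\psi(u,\beta)=O(u^2)$, and $\mathbb E\psi(u,\beta)\sim\kappa u^2/2$ as $u\to0$.

Comparing terms in (2) gives, for all $u\le\xi-p$ simultaneously,
$$\ell\ge u(D-I)-\sum_i\psi(u,\beta_i).\tag{11}$$
Using only the last two terms of (2) gives, for $0\le u\le\xi-p$,
$$L\ge u\langle D\rangle-O(Fu^2).\tag{12}$$
Take $u$ to be a small constant multiple of $1/d$, and apply Theorem 2.

**Part (b), lower bound.** Fix $\varepsilon\in(0,1)$. With $J^+$ and $H$ as in Appendix C, put
$$\omega_0=\frac{(1-\varepsilon)\pi}{H},\qquad A_0=\frac{\sigma^2\omega_0}{\kappa F},\qquad g=\frac{\kappa FA_0^2}{2}=\frac{\sigma^4\omega_0^2}{2\kappa F}.$$
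We may assume $L\le g$. Then (12) with $u=1/(Fd)$ gives $\langle D\rangle=O(1/d)$, so $\chi=o(1)$ by Lemma 2.

Let $q_0$ be the midpoint of $J^+$. Set $\vartheta(q)=A_0\tan(\omega_0(q-q_0))$ on $J^+$, extended continuously by constants. Then $|\vartheta|=O(A_0)$, and $\vartheta$ changes by at most $\delta=O(A_0/d)$ over distance $R$. On $J^+$ it satisfies $\frac12\sigma^2\vartheta'=g+\frac12\kappa F\vartheta^2$. Slots with $\bar q\notin J$ have $\gamma\ge0$ and cost only $O(g\chi)$ in the average. Thus (9) yields
$$\langle\hat\vartheta(D-I)\rangle\ge g+\tfrac12\kappa F\langle\vartheta(\bar q)^2\rangle-o(g).$$

The function $\psi$ is nondecreasing in $|u|$ on each side of zero. Hence
$$\psi(\hat\vartheta,\beta_i)\le\psi(\max\{\vartheta(\bar q)+\delta,0\},\beta_i)+\psi(\min\{\vartheta(\bar q)-\delta,0\},\beta_i).$$
Since $\beta_i(t)$ is independent of $\bar q(t)$,
$$\mathbb E_t\sum_i\psi(\hat\vartheta,\beta_i)\le\tfrac12\kappa F\vartheta(\bar q)^2+o(g).$$
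Now (11) with $u=\hat\vartheta$ gives $L\ge(1-o(1))g$. Let $\varepsilon\downarrow0$.

**Part (b), upper bound.** Use the smooth version of Algorithm 1. Condition on the start of a frame. Write $\theta=\theta(z)$ and $\mu=\mathbb Ec'-\lambda=(1+o(1))\kappa\theta$. The increment
$$\zeta=\bar x(n+1)-z(n)=\frac1F\sum_{i,t}(r_i(t)-c_i'(t))$$
has mean $-h\mu$ and second moment $(1+o(1))h\sigma^2/F$. Always $|\zeta|\le Rh$, and $|\zeta|\le d^{0.1}$ except with negligible probability.

*Step 1 almost never acts.* On $[b-\eta,b]$ we have $\theta=Ad^{0.2}$. There, put $\Gamma=2F\mu/R^2=\Theta(d^{-0.8})$. Hoeffding's moment bound gives
$$\mathbb Ee^{\Gamma\zeta}\le\exp\!\left(-\Gamma h\mu+\frac{\Gamma^2hR^2}{2F}\right)=1.$$
Except with negligible probability, every entry into this layer lands below $b-\eta/2$. By optional stopping, the chance of then passing $b$ before leaving the layer is at most $e^{-\Gamma\eta/2}$, which is negligible. The same argument applies at $a$. Together with Lemma 1, this shows that expected drops are $O(Fd)$ per epoch.

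*Running cost.* The expected cost of running all usable VMs in a slot is
$$F\,\mathbb E[\beta c]+Fp\mu+(1+o(1))\tfrac12\kappa F\theta^2.$$
Over an epoch, $\mathbb E\sum_n h\mu=-\mathbb E\sum_n\zeta=O(d)$. The middle term and the drops therefore contribute $o(1/(Fd^2))$ per slot. So
$$L\le(1+o(1))\tfrac12\kappa F\langle\theta^2\rangle+o(1/(Fd^2)).$$

*Mean square of $\theta$.* Let $\Psi(z)=F\int_{z_0}^z\theta\ge0$. Almost everywhere, $\theta'\le A\omega(1+\theta^2/A^2)$. The logarithm of $1+\theta^2/A^2$ has derivative $O(d^{-0.8})$, so this factor changes by a ratio $1+o(1)$ over distance $d^{0.1}$. Taylor's formula and (4) give
$$\begin{aligned}\frac{\mathbb E\Psi(z+\zeta)-\Psi(z)}h&\le-(1-o(1))\kappa F\theta^2+(1+o(1))\left(\frac{\sigma^2A\omega}2+\frac{\kappa F\theta^2}{2(1+\varepsilon)}\right)\\&\le(1+o(1))\frac{\sigma^2A\omega}2-\frac{\kappa F\theta^2}2.\end{aligned}$$
Projection does not raise $\Psi$, and each epoch starts with $\Psi=0$. Summing over the epoch yields
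$$L\le(1+o(1))\frac{\sigma^2A\omega}{2}=(1+\varepsilon+o(1))\,\frac{\pi^2\sigma^4}{2\kappa F(\lambda d-W)^2}.$$
Let $\varepsilon\downarrow0$.

With unlimited buyers, take $J=[0,B]$ in the lower bound and an arbitrarily large constant multiple of $k$ in the upper bound. ∎

## Appendix F: Proof to Theorem 4

Every payment goes from a buyer to a seller, so the budget balances in each slot.

Under any behavior, a cloud's cost net of payments is
$$\sum_{\text{VMs it runs}}(\beta-p)+p\cdot(\text{own VMs used}+\text{VMs bought})+\xi\cdot\text{drops}.$$
Every job is served or dropped, and $\xi>p$. The long-run expectation of this cost is therefore at least
$$p\lambda-C\,\mathbb E(p-\beta)^+=\mathbb E[\beta c].$$
When all clouds follow Algorithm 1, their net costs sum to $F\,\mathbb E[\beta c]+L$. The random labelling makes each expected net cost equal to $\mathbb E[\beta c]+L/F$. Customer revenue is fixed, so a deviation gains at most $L/F$. ∎
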